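# CHARACTERIZATION OF APPROXIMATE SUBDIFFERENTIALS BY MONOTONICITY OF FINITE DEGREE

Claude

*Autonomous unpublished manuscript*

Let ρ be a maximal monotone relation on a locally convex space, containing (0,0), which satisfies the cyclic monotonicity inequality for cycles of n+1 points, where n ≥ 2. It is shown that there is a lower semi-continuous convex function f whose Fenchel inequality is an equality on ρ up to a relative error of 1/⌊(n+2)²/8⌋. Any two such functions vanishing at 0 bound each other after a dilation of the variable by a factor within 4/n of 1. The limiting case n = ∞ is the existence and uniqueness in Rockafellar's characterization of subdifferentials. The error is asymptotic to 8/n², and finite-dimensional examples, of dimension growing with n, show that the constant 8 cannot be lowered. A question of Rockafellar is also answered: on a metrizable locally convex space, a maximal cyclically monotone relation need not be maximal monotone.

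---

Throughout, $E$ is a real locally convex Hausdorff space with dual $E^*$, and a *relation* is identified with its graph in $E\times E^*$. A lower semi-continuous (l.s.c.) proper convex function $f$ on $E$ and its conjugate $f^*(x^*)=\sup_x\{\langle x,x^*\rangle-f(x)\}$ satisfy Fenchel's inequality

$$\langle x,x^*\rangle\le f(x)+f^*(x^*).\tag{1.1}$$

The pairs giving equality form the *subdifferential* $\partial f$.

Following [10], we call a relation $\rho$ *monotone of degree $n$* if

$$\sum_{i=0}^n\langle x_{i+1}-x_i,x_i^*\rangle\le0\qquad(x_{n+1}=x_0)\tag{1.2}$$

for any $n+1$ pairs $(x_i,x_i^*)\in\rho$. Another common name is "$(n+1)$-cyclically monotone". The left side of (1.2) will be called a *cyclic sum*. Degree 1 is ordinary monotonicity. A relation that is monotone of every degree is *cyclically monotone*, or monotone of degree $\infty$. Maximality always refers to inclusion of graphs. Our starting point is the following result.

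**THEOREM** (Rockafellar [10], with the proof completed in [11]). *On a Banach space, the maximal cyclically monotone relations coincide with the subdifferentials of l.s.c. proper convex functions. Each of them is maximal monotone and determines its function up to an additive constant.*

Thus a maximal monotone relation has an essentially unique potential as soon as (1.2) holds for every $n$. It was conjectured in [10] that degree $n$ already implies cyclic monotonicity in $R^n$. In fact no finite degree suffices, even in the plane.

**THEOREM** (Asplund [1]; see also [2]). *The rotation of $R^2$ through the angle $\pi/(n+1)$ is monotone of degree $n$, but not of degree $n+1$.*

Relations of finite degree have since been described by functions of several variables. Bartz, Bauschke, Borwein, Reich and Wang [2] use Fitzpatrick functions of higher order on $E\times E^*$, and Voisei [13] gives further convex-analytic characterizations. Galichon and Ghoussoub [6] represent bounded vector fields of finite degree on convex domains in $R^d$ by concave-convex Hamiltonians. We ask instead how much of Rockafellar's conclusion survives: is there a single convex function on $E$ that is nearly a potential, and is it nearly unique?

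Translating the graph does not change cyclic sums, so we choose any point of $\rho$ and move it to $(0,0)$. For $0<\theta\le1$, a *$\theta$-potential* of $\rho$ is then an l.s.c. proper convex function $f$ with $f(0)=0$ and

$$\theta\,[f(x)+f^*(x^*)]\le\langle x,x^*\rangle\qquad\text{for all }(x,x^*)\in\rho.\tag{1.3}$$

This reverses (1.1) up to the factor $\theta$. For $\theta=1$ it says that $\rho\subseteq\partial f$. Taking $(x,x^*)=(0,0)$ shows that $f^*(0)=0$, so both $f$ and $f^*$ are nonnegative.

In §2 we characterize the relations that have a $\theta$-potential. Degree $n$ alone gives $\theta=1-1/n$, and in general nothing better. The main result, Theorem 3 in §4, is that a *maximal monotone* relation of degree $n\ge2$ has a $\theta_n$-potential, where

$$\theta_n=1-\frac1{\lfloor (n+2)^2/8\rfloor},\qquad\theta_\infty=1.\tag{1.4}$$

Theorem 3 also gives the sharp form of the uniqueness of such potentials. Neither a norm nor completeness is needed. In a Banach space it follows that each point of $\rho$ lies within relative distance $4/n$ of $\partial f$, and the converse holds if the space is reflexive. The proof rests on an inequality for finite chains, established in §3. The new content concerns finite $n$; we do not reprove the maximal monotonicity of subdifferentials.

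Rotations suggest that the best value of $1-\theta$ might be about $\pi^2/(2n^2)$. We show in §5 that this is wrong: the best value that serves all spaces is asymptotic to $8/n^2$, as in (1.4). Its exact value for a given $n>2$ is not determined here. Finally, §6 answers in the negative the question in [10, §5] of whether maximal cyclic monotonicity always implies maximal monotonicity.

**2. Embedding problem with relative error.** Given a finite cycle of pairs $w_i=(x_i,x_i^*)$, indexed modulo $m$, put

$$P=\sum_{i=1}^m\langle x_{i+1},x_i^*\rangle,\qquad Q=\sum_{i=1}^m\langle x_i,x_i^*\rangle .$$

Cyclic monotonicity says that $P\le Q$ for all cycles in $\rho$. The next theorem adapts the construction in [10, Theorem 1]. Such adaptations are familiar; see [9] for general pairings, and [3] for additive errors in finite data.

**THEOREM 1.** *Let $\rho$ be a relation containing $(0,0)$, and let $0<\theta\le1$. Then $\rho$ has a $\theta$-potential if and only if*

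$$\theta P\le Q\quad\text{for every finite cycle in }\rho.\tag{2.1}$$

*Proof.* If $f$ is a $\theta$-potential, then (1.1) and (1.3) give

$$P\le\sum_i[f(x_{i+1})+f^*(x_i^*)]=\sum_i[f(x_i)+f^*(x_i^*)]\le Q/\theta .$$

Conversely, assume (2.1) and define

$$f(x)=\sup\sum_{i=0}^p\big[\langle x_{i+1},x_i^*\rangle-\theta^{-1}\langle x_i,x_i^*\rangle\big].$$

Here $w_0=(0,0)$ and $x_{p+1}=x$, and the supremum is over all $p\ge0$ and $w_1,\dots,w_p\in\rho$. As a supremum of continuous affine functions, $f$ is l.s.c. and convex. The choice $p=0$ gives $f\ge0$, and (2.1) gives $f(0)=0$. Appending a pair $(y,y^*)\in\rho$ to a chain, we obtain

$$f(x)\ge f(y)+\langle x,y^*\rangle-\theta^{-1}\langle y,y^*\rangle\qquad\text{for all }x.$$

Hence $f(y)$ is finite and $f^*(y^*)\le\theta^{-1}\langle y,y^*\rangle-f(y)$, which is (1.3). ∎

The difficulty is to control long cycles when only short ones are known to behave. Write

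$$W(w_1,\dots,w_p)=\sum_{j=1}^{p-1}\langle x_{j+1},x_j^*\rangle-\sum_{j=1}^p\langle x_j,x_j^*\rangle$$

for the cyclic sum of $(0,0),w_1,\dots,w_p$. For a cycle of any length $m$ and any $p\ge1$, we have

$$\sum_{i=1}^mW(w_{i+1},\dots,w_{i+p})=(p-1)P-pQ.\tag{2.2}$$

**COROLLARY 1.** *Let $2\le n<\infty$. Every relation that contains $(0,0)$ and is monotone of degree $n$ has a $(1-1/n)$-potential. The constant cannot be increased, even for finite relations on $R^{n+2}$.*

*Proof.* For $p=n$, each term on the left of (2.2) is nonpositive. So (2.1) holds with $\theta=1-1/n$.

For sharpness, keep this $\theta$ and let $e_i$ be the unit vectors of $R^{n+2}$, indexed modulo $n+2$. Let $\rho$ consist of $(0,0)$ and the pairs

$$w_i=\Big(e_i,\ \theta e_i+e_{i+1}-\sum_{j\ne i,i+1}e_j\Big).$$

In a cyclic sum, a step contributes $0$ if it repeats a pair or starts at $(0,0)$. A step from $w_i$ contributes $1/n$ if it goes to $w_{i+1}$, and $-\theta$ if it goes to $(0,0)$. Every other step contributes $-1-\theta$.

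Consider a cycle of $n+1$ steps. If a term $-1-\theta$ occurs, the sum is negative. If a term $-\theta$ occurs, the next term is $0$, and the sum is at most $(n-1)/n-\theta=0$. If neither occurs, the cycle is constant, because a full turn takes $n+2$ steps. So $\rho$ is monotone of degree $n$. The cycle $w_1,\dots,w_{n+2}$ has $Q=\theta P>0$, which excludes any larger constant. ∎

**3. Chains in a maximal monotone relation.** In this section $\rho$ is maximal monotone and contains $(0,0)$. Maximality enters through the following rescaled form of Fitzpatrick's inequality [5].

**LEMMA 1.** *For every $c>0$ and $(x,x^*)\in E\times E^*$ there is $(y,y^*)\in\rho$ with*

$$\langle x,y^*\rangle+\langle y,x^*\rangle-c\langle y,y^*\rangle\ge c^{-1}\langle x,x^*\rangle .$$

*Proof.* The inequality is equivalent to $\langle y-x/c,\,y^*-x^*/c\rangle\le0$. If $(x/c,x^*/c)$ belongs to $\rho$, take this pair. Otherwise a suitable pair exists by maximality. ∎

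Put $U_1=0$ and $V_1=0$. For $k\ge2$ let

$$U_k(x)=\sup\{W(w_1,\dots,w_{k-1})+\langle x,x_{k-1}^*\rangle\},$$

$$V_k(x^*)=\sup\{\langle x_1,x^*\rangle+W(w_1,\dots,w_{k-1})\},$$

where the suprema are over $w_1,\dots,w_{k-1}\in\rho$. These are the values at $(x,0)$ and $(0,x^*)$ of the Fitzpatrick function of order $k$ from [2]. They lie in $[0,+\infty]$, since every $w_j$ may be $(0,0)$. One may think of them as the best ways of leaving the origin, and of returning to it, in $k$ steps.

**THEOREM 2.** *Let $\rho$ be maximal monotone, with $(0,0)\in\rho$. Then, for all $k\ge1$ and all $(x,x^*)\in E\times E^*$,*

$$U_k(x)+V_k(x^*)\ge(1-1/k)\langle x,x^*\rangle .\tag{3.1}$$

*Proof.* The case $k=1$ is trivial. Assume (3.1) for $k$, and let $(y,y^*)\in\rho$. Placing this pair at the end of one chain and at the beginning of the other gives

$$U_{k+1}(x)\ge U_k(y)+\langle x-y,y^*\rangle,\qquad V_{k+1}(x^*)\ge V_k(y^*)+\langle y,x^*-y^*\rangle .$$

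Add these and use (3.1) at $(y,y^*)$:

$$U_{k+1}(x)+V_{k+1}(x^*)\ge\langle x,y^*\rangle+\langle y,x^*\rangle-(1+1/k)\langle y,y^*\rangle .$$

Lemma 1 with $c=1+1/k$ now gives (3.1) for $k+1$. ∎

**4. Characterization problem for finite degree.** We can now prove the main theorem. The idea is to cut a long cycle into arcs and to close each arc through the origin, using about $n/4$ steps each way.

**THEOREM 3.** *Let $E$ be a locally convex Hausdorff space, and let $\rho$ be a maximal monotone relation on $E\times E^*$ containing $(0,0)$.*

(a) *If $\rho$ is monotone of degree $n$, where $2\le n\le\infty$, then there is an l.s.c. proper convex function $f$ with $f(0)=0$ such that*

$$\theta_n[f(x)+f^*(x^*)]\le\langle x,x^*\rangle\le f(x)+f^*(x^*)\qquad\text{for all }(x,x^*)\in\rho,$$

*with $\theta_n$ as in (1.4).*

(b) *Let $0<\theta\le1$, and let $\lambda\in(0,1]$ satisfy $\lambda+1/\lambda=2/\theta$. If $f$ and $g$ are $\theta$-potentials of $\rho$, then*

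$$g(\lambda x)\le f(x)\quad\text{and}\quad f(\lambda x)\le g(x)\qquad\text{for all }x\in E.$$

*For $\theta=\theta_n$ one has $\lambda\ge1-4/n$.*

*Proof.* (a) For $n=\infty$ this follows from Theorem 1. Let $n$ be finite. Let $k\ge1$ be an integer nearest to $(n+2)/4$, and put $p=n+2-2k\ge1$. Since $|n+2-4k|\le2$,

$$kp=\frac{(n+2)^2-(n+2-4k)^2}{8}=\Big\lfloor\frac{(n+2)^2}8\Big\rfloor .$$

Take any cycle $w_1,\dots,w_m$ in $\rho$. Put $k-1$ arbitrary pairs of $\rho$ before the arc $w_{i+1},\dots,w_{i+p}$, and $k-1$ more after it. The resulting chain has $n$ pairs, so $W$ is nonpositive on it. Taking the supremum over the added pairs, we get

$$U_k(x_{i+1})+W(w_{i+1},\dots,w_{i+p})+V_k(x_{i+p}^*)\le0 .$$

In particular all these terms are finite. Sum over $i$, use (2.2), and shift the index in the terms $V_k$:

$$\sum_{i=1}^m[U_k(x_{i+1})+V_k(x_i^*)]+(p-1)P-pQ\le0 .$$

By Theorem 2, applied at the points $(x_{i+1},x_i^*)$, the first sum is at least $(1-1/k)P$. Hence $(p-1/k)P\le pQ$, that is, $\theta_nP\le Q$. Theorem 1 provides $f$.

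(b) Let $\lambda_0=0$ and $\lambda_{k+1}=(2/\theta-\lambda_k)^{-1}$. This sequence increases to $\lambda$. We claim that

$$f(x)+g^*(x^*)\ge\lambda_k\langle x,x^*\rangle\qquad\text{on }E\times E^*.\tag{4.1}$$

For $k=0$ this holds because $f$ and $g^*$ are nonnegative. Assume it for $k$, and let $(y,y^*)\in\rho$. Add the inequalities (1.3) for $f$ and $g$, divide by $\theta$, and subtract (4.1) at $(y,y^*)$. All the terms are finite, and we obtain

$$g(y)+f^*(y^*)\le(2/\theta-\lambda_k)\langle y,y^*\rangle .$$

Fenchel's inequality then gives, for any $(x,x^*)$,

$$f(x)+g^*(x^*)\ge\langle x,y^*\rangle+\langle y,x^*\rangle-(2/\theta-\lambda_k)\langle y,y^*\rangle .$$

Lemma 1 yields (4.1) for $k+1$.

In the limit, $\langle\lambda x,x^*\rangle-g^*(x^*)\le f(x)$. By the Fenchel–Moreau theorem, the supremum of the left side over $x^*$ is $g(\lambda x)$. The other inequality follows by symmetry.

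Finally, for finite $n\ge2$,

$$\kappa:=\frac1{\theta_n}-1\le\frac8{(n+2)^2-12}\le\frac8{n^2}.\tag{4.2}$$

So for $\theta=\theta_n$ we have $(1-\lambda)^2=2\kappa\lambda\le16/n^2$. For $n=\infty$ we have $\lambda=1$. ∎

**REMARK.** For $n=\infty$, part (a) and maximality give $\rho=\partial f$, and part (b) says that $f$ is the only such function with $f(0)=0$. The factor in (b) is best possible for every $\theta$. Indeed, $f(x)=\lambda x^2/2$ and $g(x)=x^2/(2\lambda)$ are both $\theta$-potentials of the identity on $R$, and $g(\lambda x)=f(x)$.

To pass from Theorem 3 to distances between graphs, we use two known facts.

**LEMMA** ([4]). *Let $f$ be l.s.c. proper convex on a Banach space, and let $\varepsilon,r>0$. If $f(x)+f^*(x^*)\le\langle x,x^*\rangle+\varepsilon$, then some $(y,y^*)\in\partial f$ satisfies $\|y-x\|\le r$ and $\|y^*-x^*\|\le\varepsilon/r$.*

**LEMMA** ([12, §10]). *Let $\rho$ be maximal monotone on a reflexive Banach space. For each $(z,z^*)$ there is $(x,x^*)\in\rho$ with $\|x-z\|^2=\|x^*-z^*\|^2=-\langle x-z,x^*-z^*\rangle$.*

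**COROLLARY 2.** *Let $E$ be a Banach space, and let $\rho$ and $f$ be as in Theorem 3(a), with $n$ finite.*

(i) *For each $(x,x^*)\in\rho$ there is $(y,y^*)\in\partial f$ with*

$$\|y-x\|\le\tfrac4n\|x\|,\qquad\|y^*-x^*\|\le\tfrac4n\|x^*\| .$$

(ii) *If $E$ is reflexive, the same holds with $\rho$ and $\partial f$ interchanged.*

(iii) *If $E$ is a Hilbert space, then for all $t>0$ and $z\in E$,*

$$\|(I+t\rho)^{-1}z-(I+t\,\partial f)^{-1}z\|\le\tfrac{\sqrt2}{n}\|z\| .$$

*Proof.* Write $\theta=\theta_n$, and let $\kappa$ be as in (4.2).

(i) If $\langle x,x^*\rangle=0$, then $(x,x^*)\in\partial f$. Otherwise apply the lemma from [4] with $\varepsilon=\kappa\|x\|\|x^*\|$ and $r=\sqrt\kappa\,\|x\|$.

(ii) For $(x,x^*)\in\rho$ and $(y,y^*)\in\partial f$, two uses of (1.1) give

$$\langle x,y^*\rangle+\langle y,x^*\rangle\le\theta^{-1}\langle x,x^*\rangle+\langle y,y^*\rangle .\tag{4.3}$$

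Equivalently,

$$\langle x-\theta y,x^*-\theta y^*\rangle\ge-\theta(1-\theta)\langle y,y^*\rangle .$$

Fix $(y,y^*)\in\partial f$. If $\langle y,y^*\rangle=0$, maximality lets us take $(x,x^*)=(\theta y,\theta y^*)$. Otherwise put $t=\|y^*\|/\|y\|$, and apply the lemma from [12] to $t^{-1}\rho$ at $(\theta y,\theta y^*/t)$. This gives $(x,x^*)\in\rho$ with

$$\|x^*-\theta y^*\|=t\|x-\theta y\|,\qquad t\|x-\theta y\|^2\le\theta(1-\theta)\|y\|\|y^*\| .$$

In either case $\|x-y\|\le c\|y\|$ and $\|x^*-y^*\|\le c\|y^*\|$, where

$$c=1-\theta+\sqrt{\theta(1-\theta)}\le\sqrt{2(1-\theta)}\le4/n .$$

(iii) Both resolvents are everywhere defined, by [7] and [8]. Write $z=x+tx^*=y+ty^*$ with $(x,x^*)\in\rho$ and $(y,y^*)\in\partial f$. By (4.3),

$$\|x-y\|^2=-t\langle x-y,x^*-y^*\rangle\le\kappa\langle x,tx^*\rangle\le\kappa\|z\|^2/4 .\qquad∎$$

**REMARK.** The order $1/n$ in (iii) is optimal. The resolvent of the rotation through $\varphi=\pi/(n+1)$ has a tangential component of constant size $\frac12\tan(\varphi/2)$ on the unit circle. On the other hand, $(I+\partial f)^{-1}$ is a continuous gradient field [8], so its circulation is zero.

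**5. The best constant.** Let $\delta_n$ be the infimum of the numbers $\delta$ such that every maximal monotone relation of degree $n$ containing $(0,0)$, on every space $E$, has a $(1-\delta)$-potential.

For the rotation through $\varphi=\pi/(n+1)$, an orbit is a cycle with $Q=P\cos\varphi$. Hence $\delta_n\ge1-\cos\varphi$. In particular $\delta_2=1/2$, and Theorem 3(a) is exact for $n=2$.

No relation whose graph is a cone gives a better lower bound. For such a relation, put $r_j=\sin j\varphi$ and sum the inequalities $W(r_1w_{i+1},\dots,r_nw_{i+n})\le0$ over $i$. The result is $P\cos\varphi\le Q$. The examples below are therefore necessarily nonlinear when $n$ is large.

**THEOREM 4.** *Let $2\le n<\infty$, and let*

$$\sigma=1-\frac8{(n+4)^2+16}<\theta\le1 .$$

*There is a maximal monotone relation on $R^{2n+3}$, containing $(0,0)$ and monotone of degree $n$, that has no $\theta$-potential. Consequently*

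$$\frac8{(n+4)^2+16}\le\delta_n\le\frac1{\lfloor(n+2)^2/8\rfloor},\qquad\lim_{n\to\infty}n^2\delta_n=8 .$$

The relation will be a mixture of gradients of different convex functions on a simplex. Which function is in force depends on a set $J$ of "free" coordinates. A convex barrier makes it expensive to free coordinate $j$ except near $0$ or $e_{j-1}$. We first study cycles that obey this rule exactly, and then build the barrier.

Put $N=n+1$ and $m=2N+1$. Coordinates in $R^m$ are indexed modulo $m$, and

$$\Delta=\Big\{a\in R^m: a\ge0,\ \sum_i a_i\le1\Big\}.$$

Choose $\nu\in(0,1)$ so small that $\tau:=\nu+\sigma(1-\nu)<\theta$. Define convex Lipschitz functions

$$h_i(a)=\frac{\max\{0,\ \sigma(a_i-\nu),\ \tau a_i+a_{i+1}-\nu\}}{1-\nu}.$$

On $\Delta$ they have the following properties:

$$0\le h_i\le1,\qquad h_i(e_i)=\sigma,\qquad h_i(e_{i+1})=1;\tag{5.1}$$

$$h_i(a)=0\ \text{ if }a_i+a_{i+1}\le\nu;\qquad h_{i+1}(a)\ge\sigma h_i(a)\ \text{ if }a_i=0.\tag{5.2}$$

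A set $J$ of indices has *type $i$* if $i\in J\subseteq\{i,i+1,i+2\}$. Since $m\ge7$, a set has at most one type. Let $h_J=h_i$ if $J$ has type $i$, and $h_J=0$ if $J$ has no type.

A *marked cycle* is a family $(a^t,J_t)$, with $t$ taken modulo $N$, where $a^t\in\Delta$ and $J_t$ is a set of indices. For a marked cycle put

$$S=\sum_t h_{J_t}(a^t)\big[h_{J_t}(a^{t+1})-h_{J_t}(a^t)\big],\qquad D=\Big(\sum_t|a^{t+1}-a^t|^2\Big)^{1/2}.$$

**LEMMA 2.** *Suppose that a marked cycle satisfies, for all $t$ and $j$,*

$$j\notin J_t\ \Rightarrow\ a_j^t=0,\qquad\qquad j\in J_t\setminus J_{t-1}\ \Rightarrow\ a^t\in\{0,e_{j-1}\}.\tag{5.3}$$

*Then $S\le0$.*

*Proof.* Put $v_t=h_{J_t}(a^t)$ and $u_t=h_{J_{t-1}}(a^t)$. Then

$$S=\sum_tv_{t-1}(u_t-v_t)-\frac12\sum_t(v_t-v_{t-1})^2 .\tag{5.4}$$

Call $t$ *active* if $a^t\ne0$ and $J_t$ has a type, which we denote by $i_t$. At inactive times $v_t=0$.

By (5.3), the support of $a^t$ lies in $J_{t-1}\cap J_t$. Suppose that $t-1$ is active with type $i$ and that $a^t\ne0$. Then $J_t\subseteq\{i,\dots,i+3\}$. Moreover, $i+3\in J_t$ is possible only if $a^t=e_{i+2}$, in which case $i+2\in J_t$ as well. So from one active time to an active successor, the type advances by $0$, $1$ or $2$.

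Call $t$ a *gain* if $v_{t-1}(u_t-v_t)>0$. Then $t-1$ is active, say with type $i$, and $h_i(a^t)>0$. By (5.2), $a_i^t+a_{i+1}^t>0$. Hence $J_t$ is contained in $\{i,i+1,i+2\}$ and meets $\{i,i+1\}$. It cannot contain $i$, for then $u_t=v_t$. So $t$ is active with type $i+1$, and $a_i^t=0$. By (5.2), $v_t\ge\sigma u_t$. Thus at a gain

$$v_{t-1}(u_t-v_t)\le(1-\sigma)\min\{1,\ v_{t-1}v_t/\sigma\}.\tag{5.5}$$

If all times are active, the total advance of the type is a multiple of $m$ and is at most $2N<m$. It is therefore zero, there are no gains, and $S\le0$.

Otherwise, consider a maximal run of active times, relabelled $1,\dots,r$. Here $r\le N-1$ and $v_0=v_{r+1}=0$. By (5.4), it is enough to show that the gains in each run total at most

$$L=\frac12\sum_{t=1}^{r+1}(v_t-v_{t-1})^2 .$$

Lift the types to integers $i_1\le\dots\le i_r$ with increments at most 2. The interval $[i_1,i_r+2]$ contains fewer than $m$ integers, so no two of them are congruent. Let $\ell$ be the number of times in the run with $v_t\ge\sigma$.

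We claim that the run has at most $\ell+2$ gains. Different gains $t$ have different types $j=i_t>i_1$, and at most two of them have $j\le i_1+2$. For each of the others, $j\in J_t\setminus J_1$. So $j\in J_s\setminus J_{s-1}$ for some $s$ with $2\le s\le t$, and then $a^s=e_{j-1}$. The set $J_s$ contains $j-1$ and $j$, so its type is $j-2$ or $j-1$. By (5.1), $v_s\ge\sigma$. Different values of $j$ give different times $s$, which proves the claim.

Suppose $\ell=0$, and let $v$ be the largest $v_t$ in the run. By (5.5), the gains total at most $2v^2(1-\sigma)/\sigma$. The Cauchy–Schwarz inequality gives $L\ge2v^2/N$. This suffices, because

$$\frac{1-\sigma}\sigma=\frac8{(n+4)^2+8}\le\frac1N .$$

Suppose $\ell\ge1$. The ascent to the first time with $v_t\ge\sigma$ and the descent from the last such time together use at most $N+1-\ell$ steps. Hence $L\ge2\sigma^2/(N+1-\ell)$. The gains total at most $(1-\sigma)(\ell+2)$, and

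$$(1-\sigma)(\ell+2)(N+1-\ell)\le\tfrac14(1-\sigma)(n+4)^2=2(2\sigma-1)\le2\sigma^2 .\qquad∎$$

Next we allow small violations of (5.3). Let

$$\mu_j(a)=\sum_ia_i-a_{j-1}^2 .$$

This function is concave. On $\Delta$ it takes values in $[0,1]$ and vanishes exactly at $0$ and $e_{j-1}$, and its partial derivatives lie in $[-1,1]$.

**LEMMA 3.** *For each $\eta>0$ there is $\gamma>0$ such that $S\le\eta D^2/4$ for every marked cycle satisfying, for all $t$ and $j$,*

$$j\notin J_t\ \Rightarrow\ a_j^t\le\gamma,\qquad\qquad j\in J_t\setminus J_{t-1}\ \Rightarrow\ \mu_j(a^t)\le\gamma.\tag{5.6}$$

*Proof.* Suppose not, and take a sequence of counterexamples with $\gamma\to0$. Passing to a subsequence, we may assume that the sets $J_t$ are fixed and that the points $a^t$ converge. The limit satisfies (5.3). By Lemma 2 and continuity it has $D=0$, so all the $a^t$ tend to a single point $\bar a$.

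We check that the functions $h_{J_t}$ all coincide near $\bar a$ in $\Delta$.

If $\bar a=0$, they all vanish near $\bar a$.

If $\bar a$ is neither $0$ nor a unit vector, (5.3) gives $J_t\subseteq J_{t-1}$ for all $t$. So the sets $J_t$ are equal.

If $\bar a=e_i$, the same argument shows that the sets $J_t\setminus\{i+1\}$ are equal. Near $e_i$, the function $h_J$ vanishes unless $J$ has type $i-1$ or $i$. Neither of these two conditions depends on whether $i+1\in J$.

So far enough along the sequence, $S=-\frac12\sum_t[h(a^{t+1})-h(a^t)]^2\le0$ for a single function $h$. This is a contradiction. ∎

*Proof of Theorem 4.* Fix $\eta\in(0,1)$, take $\gamma$ from Lemma 3, and let $M>\max\{1,1/\gamma\}$. For $a\in\Delta$ and $0\le z\le1$ put

$$\beta_j(a,z)=-(e^{Mz}-1)a_j-\eta(1-z)\mu_j(a).$$

This is convex in $a$. Let $B_j(a)$ be its maximum over $z$, let $z_j(a)$ be the least maximizer, and let $b_j(a)=(\nabla_a\beta_j)(a,z_j(a))$. Where $z_j(a)>0$, the derivative in $z$ at the maximizer is nonnegative. Hence

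$$z_j(a)>0\ \Rightarrow\ a_j\le1/M.\tag{5.7}$$

We claim that, for $a,a'\in\Delta$,

$$\langle a'-a,b_j(a)\rangle\le B_j(a')-B_j(a)-\tfrac12\eta M\mu_j(a')\,\big(z_j(a)-z_j(a')\big)_+^2 .\tag{5.8}$$

Write $z=z_j(a)$ and $z'=z_j(a')$. By convexity, the left side is at most

$$B_j(a')-B_j(a)-[\beta_j(a',z')-\beta_j(a',z)],$$

and the bracket is nonnegative. If $\zeta=z-z'>0$, then $z'<1$, so optimality of $z'$ gives $Me^{Mz'}a_j'\ge\eta\mu_j(a')$. The bracket is then

$$e^{Mz'}(e^{M\zeta}-1)a_j'-\eta\zeta\mu_j(a')\ \ge\ \eta\mu_j(a')\Big(\frac{e^{M\zeta}-1}M-\zeta\Big)\ \ge\ \tfrac12\eta M\mu_j(a')\zeta^2 .$$

This proves (5.8).

For each $J$ and each $a\in\Delta$, choose $\xi_J(a)\in\partial h_J(a)$. For $J=\{i,i+1\}$ and $a=e_i$, choose $(\tau e_i+e_{i+1})/(1-\nu)$. This is allowed because the third affine function in the definition of $h_i$ is active at $e_i$. For $0<s<1$ let $J(a,s)=\{j:z_j(a)\le s\}$. Define a bounded map $T:\Delta\to R^m$ by

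$$T(a)=\int_0^1h_{J(a,s)}(a)\,\xi_{J(a,s)}(a)\,ds+\sum_jb_j(a)+\eta a.\tag{5.9}$$

The integrand is a step function of $s$.

We show that $T$ is monotone of degree $n$ when $M$ is large. Take points $a^t\in\Delta$, with $t$ modulo $N$, and put

$$d_{tj}=\big(z_j(a^{t-1})-z_j(a^t)\big)_+,\qquad d=\sum_{(t,j):\ \mu_j(a^t)>\gamma}d_{tj}.$$

The number $d_{tj}$ is the measure of the set of $s$ for which $j\in J(a^t,s)\setminus J(a^{t-1},s)$. By (5.7), the marked cycle $(a^t,J(a^t,s))$ always satisfies the first condition in (5.6). It satisfies the second for all $s$ outside a set of measure at most $d$. Every marked cycle has $S\le CD$, where $C$ is $\sqrt N$ times a common Lipschitz constant of the $h_i$.

By the subgradient inequality and Lemma 3, the integral in (5.9) therefore contributes at most $\eta D^2/4+CDd$ to the cyclic sum. By (5.8) and the Cauchy–Schwarz inequality, the $b_j$ contribute at most $-\eta\gamma Md^2/(2mN)$. The last term contributes $-\eta D^2/2$. Thus

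$$\sum_t\langle a^{t+1}-a^t,T(a^t)\rangle\le-\frac\eta4D^2+CDd-\frac{\eta\gamma M}{2mN}d^2 .$$

The right side is nonpositive once $M\ge2mNC^2/(\eta^2\gamma)$. Fix such an $M$.

Next we extend $T$. For $a\in\Delta$, let $K(a)$ be the convex hull of the section at $a$ of the closure of the graph of $T$. Let $\rho_0(a)$ be the sum of $K(a)$ and the normal cone to $\Delta$ at $a$. Cyclic sums are continuous, they are affine in each dual variable, and normal vectors contribute nonpositive terms. So $\rho_0$ is monotone of degree $n$.

The map $K$ has nonempty convex values and, by Carathéodory's theorem, a compact graph. Let $\Pi$ be the projection onto $\Delta$, and let $y\in R^m$. Kakutani's theorem gives a fixed point of

$$(a,p)\mapsto\{\Pi(y-p)\}\times K(a)$$

in the product of $\Delta$ and a large ball. At this point $y\in a+\rho_0(a)$. Hence $I+\rho_0$ is onto, and so $\rho_0$ is maximal monotone. The relation $\rho=\rho_0-T(0)$ is then maximal monotone, is monotone of degree $n$, and contains $(0,0)$.

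It remains to evaluate $T$ at the vertices. At $0$, all the $z_j$ and all the $h_J$ vanish, so every coordinate of $T(0)$ equals $-m\eta$.

At $e_i$ we have $z_i=0$ by (5.7), and $z_{i+1}=0$ because $\beta_{i+1}(e_i,\cdot)=0$. For every other $j$ we have $z_j=1$, so that $b_j(e_i)$ is a multiple of $e_j$. Thus $J(e_i,s)=\{i,i+1\}$. With $x_i^*=T(e_i)-T(0)\in\rho(e_i)$, it follows that

$$\Big|\langle e_i,x_i^*\rangle-\frac{\sigma\tau}{1-\nu}\Big|\le(m+3)\eta,\qquad\Big|\langle e_{i+1},x_i^*\rangle-\frac{\sigma}{1-\nu}\Big|\le(m+3)\eta .$$

These bounds do not involve $M$. Since $\tau<\theta$, the cycle $(e_i,x_i^*)$, $i=1,\dots,m$, has $Q<\theta P$ if $\eta$ was chosen small enough. By Theorem 1, $\rho$ has no $\theta$-potential. This gives the lower bound for $\delta_n$, and Theorem 3 gives the upper bound. ∎

**6. Maximal cyclically monotone relations.** Theorem 3 assumes maximality among monotone relations. For $n=\infty$ and $E$ a Banach space, Rockafellar's theorem shows that maximality among cyclically monotone relations is equivalent. Whether this remains so in general was left open in [10, §5], and we know of no published answer. Conditions for a subdifferential on a locally convex space to be maximal monotone are studied in [14].

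**THEOREM 5.** *There are a metrizable locally convex space $E$ and a maximal cyclically monotone relation on $E\times E^*$ that is not maximal monotone.*

*Proof.* Let $X=L^4[0,1]$, with closed unit ball $B$ and unit sphere $\Sigma$, and let $u_0$ be the constant function 1. The subdifferential of the indicator function of $B$ is

$$\Gamma=(B\times\{0\})\cup\{(u,\lambda u^3):u\in\Sigma,\ \lambda>0\}.$$

Consider the relatively open set

$$O=\{(u,\lambda)\in\Sigma\times(0,\infty):\ \lambda>1\ \text{ or }\ \langle u,u_0^3\rangle>1/2\}.$$

There is a dense sequence $(u_i,\lambda_i)$, $i\ge1$, in $O$ whose functions $u_i$ are algebraically independent over $R$. To obtain one, start with a dense sequence whose first components are polynomials in the variable $s$. Choose real numbers $c_i$ that are linearly independent over the rationals. Add a sufficiently small nonzero multiple of $e^{c_is}$ to the $i$th polynomial, and normalize. Independence holds because the functions $e^{c_is}$ are algebraically independent over the rational functions.

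Let $\rho_0=\{(u_i,\lambda_iu_i^3):i\ge1\}$. It is cyclically monotone, since $\rho_0\subseteq\Gamma$. Let $A\subseteq X$ and $A^*\subseteq X^*$ be the affine hulls of its domain and range. The closure of $A$ contains $\Sigma$, and the closure of $A^*$ contains all functionals of norm at least 1. So both are dense.

We first show that

$$\Gamma\cap(A\times A^*)=\rho_0.\tag{6.1}$$

By independence, $0\notin A^*$. Suppose that $\lambda(\sum\alpha_iu_i)^3=\sum\beta_i\lambda_iu_i^3$, where the sums are finite, $\lambda>0$ and $\sum\alpha_i=\sum\beta_i=1$. Comparing coefficients gives $\alpha_i^2\alpha_j=0$ for $i\ne j$. So one $\alpha_i$ equals 1 and the others vanish. Then $\beta_i=1$ and $\lambda=\lambda_i$, which proves (6.1).

Now let $(x,x^*)\in A\times A^*$ be such that $\rho_0\cup\{(x,x^*)\}$ is cyclically monotone. By Theorem 1 with $\theta=1$, after a translation, this set lies in $\partial g$ for some l.s.c. proper convex $g$ on $X$. The graph of $\partial g$ is norm closed. It therefore contains $(u_0,0)$ and all pairs $(u,\lambda u^3)$ with $u\in\Sigma$ and $\lambda\ge1$. For $u,v\in\Sigma$, Hölder's inequality gives

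$$g(u)-g(v)\le\langle u-v,u^3\rangle\le\langle u-v,u^3-v^3\rangle\le3\|u-v\|^2 .$$

By subdividing Lipschitz arcs in $\Sigma$, we see that $g$ is constant on $\Sigma$, say zero. Since $0\in\partial g(u_0)$, we have $g\ge0$, and convexity gives $g=0$ on $B$. For $r>1$ and $u\in\Sigma$ we have $g(ru)\ge\lambda(r-1)$ for all $\lambda\ge1$, so $g=+\infty$ outside $B$. Thus $\partial g=\Gamma$, and $(x,x^*)\in\rho_0$ by (6.1). So $\rho_0$ is maximal cyclically monotone within $A\times A^*$.

On the other hand, by density there is $(x,x^*)\in A\times A^*$ with $\|x\|<1/100$ and $\|x^*+u_0^3/4\|<1/100$. This pair is not in $\rho_0$. Yet for every $(u,\lambda)\in O$,

$$\langle u-x,\lambda u^3-x^*\rangle\ge\tfrac{99}{100}\lambda+\tfrac14\langle u,u_0^3\rangle-\tfrac1{50}>0 .$$

So $\rho_0$ is not maximal monotone within $A\times A^*$.

Finally, $E=A-u_1$ and $F=A^*-\lambda_1u_1^3$ are dense linear subspaces of countable dimension. The weak topology induced on $E$ by $F$ is therefore Hausdorff and metrizable, and its dual is $F$. The translate $\rho_0-(u_1,\lambda_1u_1^3)$ is the required relation. ∎

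## REFERENCES

1. E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math. **18**, Part 1, Amer. Math. Soc., 1970, 1–9.
2. S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich and X. Wang, *Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative*, Nonlinear Anal. **66** (2007), 1198–1223.
3. S. Boodaghians and A. Vetta, *The combinatorial world (of auctions) according to GARP*, arXiv:1505.00508.
4. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.
5. S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (1988), 59–65.
6. A. Galichon and N. Ghoussoub, *Variational representations for N-cyclically monotone vector fields*, Pacific J. Math. **269** (2014), 323–340.
7. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.
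8. J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.
9. J.-C. Rochet, *A necessary and sufficient condition for rationalizability in a quasi-linear context*, J. Math. Econom. **16** (1987), 191–200.
10. R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.
11. ———, *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math. **33** (1970), 209–216.
12. S. Simons, *Minimax and Monotonicity*, Lecture Notes in Math. **1693** (Springer, Berlin, 1998).
13. M. D. Voisei, *General monotonicity*, J. Convex Anal. **34** (2027), 67–102.
14. ———, *The maximal monotonicity of the convex subdifferential via upper envelopes*, arXiv:1901.10649.
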